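# A Cube-Root Law for the Radius in Distributionally Robust K-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust $K$-means minimizes the worst-case clustering risk over a Wasserstein-2 ball, and the value it reports is meant to bound the population risk. We determine how large the radius must be for this bound to hold. In high dimension, the ball contains the population only at a radius of order $N^{-1/d}$, and no guarantee that is uniform over all centers can go below $N^{-1/4}$. For the centers that the method actually selects, the answer is $N^{-1/3}$. Precisely, for data in the unit ball of $\mathbb R^d$, confidence $1-\delta$, and $N$ above a polynomial threshold, the critical radius for local minimizers is

$$\Theta_d\left(\Big(\frac{K^{(1-2/d)_+}+\log(1/\delta)}{N}\Big)^{1/3}\right).$$

The exponent $1/3$ holds uniformly in the dimension and cannot be improved even for global minimizers. It persists for unbounded data with more than six moments. With only $q\in(2,6)$ moments, the sharp exponent is $1/2-1/q$.

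**Index Terms.** $K$-means, distributionally robust optimization, Wasserstein radius, risk certificates, empirical processes.

## I. Introduction

A clustering is fitted to a finite sample, and its training error tends to understate its error on new data. Distributionally robust optimization replaces the training error by a worst case over distributions near the sample. The resulting number is a *certificate* when it is at least the population error. Malik, Kargin and Hassibi [1] developed this approach for $K$-means, using a ball of radius $r$ in the Wasserstein-2 distance

$$\mathsf W_2(P,Q)^2=\inf\{\mathbb E\|X-X'\|^2: X\sim P,\ X'\sim Q\}.$$

As in [2], they justify the certificate by making the ball contain the population, which takes $r\asymp N^{-1/d}$ for $d>4$ [3]. The worst-case risk is never below $r^2$, so this certificate says little in high dimension.

Smaller radii have been studied extensively for other losses. The rate $N^{-1/2}$ is known asymptotically [4] and, up to logarithms, for linear models [5]. Gao [6] obtains it with a residual term under a transportation inequality, and An and Gao [7] give approximate bounds for piecewise smooth losses. Azizian, Iutzeler and Malick [8] prove an exact certificate at this rate for smooth, nondegenerate losses, a class that excludes $K$-means. The closest result is due to Le and Malick [9]. It is exact and covers $K$-means, but it requires $r^2\gtrsim N^{-1/2}$, with constants that depend on the population. They suggest that taking the optimization procedure into account might sharpen the constants.

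For ordinary $K$-means, the statistical literature concentrates on excess risk [10]–[13]. We use several of its tools. Our deviation bounds rely on localization [14], [15] and on devices from coreset constructions [16]. Our lower bounds use many independent binary choices, as in Bartlett, Linder and Lugosi [10].

In this paper, we ask for the smallest distribution-free radius at which robust $K$-means certifies *its own output*. Taking the optimization into account turns out to change the exponent. For data in the unit ball, the worst-case risk at a local minimizer exceeds the training error $\widehat R$ by at least $r\max\{r,\widehat R\}$. The sampling error is of order $(\widehat R/N)^{1/2}$. The comparison is tightest when $\widehat R\asymp r$, which gives $r^3\asymp1/N$.

### A. Contributions and Organization

Section II defines the critical radius and states the cube-root law. In each fixed dimension, the law is sharp in $N$, $K$ and $\delta$, with no logarithmic loss. Section III derives the margin above from the optimality conditions. Section IV proves the certificate for bounded and heavy-tailed data. It applies to all local minimizers and to the fixed points of the algorithms in [1]. One ingredient is a deviation bound in the plane that does not depend on $K$. Section V gives the lower bounds. Proofs are in the appendices.

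*Notation.* We write $Pg=\int g\,dP$, and $P(x)$ for the mass of a point $x$. The set $\mathbb B_\rho$ is the closed Euclidean ball of radius $\rho$ about the origin, and $e_1$ is the first coordinate vector. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

## II. Problem Setup

### A. The Worst-Case Risk as a Certificate

Let $x_1,\dots,x_N$ be independent samples from $P$, with empirical distribution $\widehat P$. For centers $M=(\mu_1,\dots,\mu_K)\in\mathbb R^{d\times K}$, put $f_M(x)=\min_k\|x-\mu_k\|^2$.

**Definition II.1 (Risks).** The population, empirical and worst-case risks are

$$R(M)=Pf_M,\qquad \widehat R(M)=\widehat Pf_M,\qquad \mathsf{WC}_r(M)=\sup_{\mathsf W_2(Q,\widehat P)\le r}Qf_M .$$

The supremum is over distributions on $\mathbb R^d$. The optimal population risk is $D=\inf_MR(M)$. We call $M$ *certified* at radius $r$ if $R(M)\le\mathsf{WC}_r(M)$.

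### B. The Critical Radius

**Problem II.2 (Critical Radius).** Call $r>0$ *valid* if, for every $P$ on $\mathbb B_1$, with probability at least $1-\delta$ every local minimizer of $\mathsf{WC}_r$ is certified. Determine the supremum $r^\star=r^\star(N,K,d,\delta)$ of the radii that are not valid.

Our upper bounds are expressed through

$$\kappa=\begin{cases}1,&d\le2,\\ \min\{dK^{1-2/d},\ K\log^3(eN),\ K^3\},&d\ge3,\end{cases}\qquad \Lambda=\frac{\kappa+\log(1/\delta)}N .$$

**Theorem II.3 (Cube-Root Law).** *Let $K\ge2$ and $0<\delta\le1/4$. Then*

$$c\left(\frac{K^{(1-2/d)_+}+\log(1/\delta)}N\right)^{1/3}\le r^\star\le C\left(\frac{\kappa+\log(1/\delta)}N\right)^{1/3}.$$

*The upper bound holds for every $N$, and the lower bound holds for $N\ge CK^{10}\log(1/\delta)$.*

Proof: The upper bound follows from Lemma III.3 and Theorem IV.2. The lower bound is Theorem V.1 if $d\le2$ or $K$ is bounded, and the larger of the bounds in Theorems V.1 and V.2 otherwise.

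The two sides differ by a factor of at most $C\min\{d^{1/3},\log N\}$. For fixed $K$ and $\delta$, both are of order $N^{-1/3}$ uniformly in $d$.

## III. Optimality Conditions and the Robustness Margin

A soft assignment $\Pi=(\pi_{kn})$ is a nonnegative $K\times N$ matrix whose columns sum to one. Draw $n$ uniformly, set $X=x_n$, and let $Y=\mu_k$ with probability $\pi_{kn}$. Put $\overline Y=\sum_k\pi_{kn}\mu_k$, and define the distortion and the bias by

$$A(M,\Pi)=\mathbb E\|X-Y\|^2,\qquad B(M,\Pi)=\|X-\overline Y\|_{L^2}.$$

Using the duality of Gao and Kleywegt [17], it is shown in [1, Theorem III.2 and Lemma III.3] that

$$\mathsf{WC}_r(M)=\inf_{\gamma>1}\min_\Pi\Big\{\gamma r^2+A+\frac{B^2}{\gamma-1}\Big\}.\tag{1}$$

We first eliminate $\gamma$.

**Lemma III.1 (Reduced Dual).** *Let $L_r=r^2+A+2rB$. Then $\mathsf{WC}_r(M)=\min_\Pi L_r(M,\Pi)$, and $\mathsf{WC}_r$ has a global minimizer.* Proof: Appendix A.

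Since $A\ge\widehat R$, we always have $\mathsf{WC}_r\ge\widehat R+r^2$. Equality holds if every data point is an average of its nearest centers. The assignment then has zero bias, as in dual quantization [18].

For example, take $P=\frac14\delta_{-e_1}+\frac12\delta_0+\frac14\delta_{e_1}$, with centers at $\pm e_1$. Then $R=1/2$ and $\mathsf{WC}_r=\widehat P(0)+r^2$. If $r=o(N^{-1/4})$, the certificate fails with probability tending to $1/2$. Any improvement on the rate of [9] must therefore use the optimality of the centers.

**Definition III.2 (Stationary Centers).** We call $M$ *$r$-stationary* if there is a $\Pi$ such that $\Pi$ minimizes $L_r(M,\cdot)$ and $M$ minimizes $L_r(\cdot,\Pi)$.

**Lemma III.3 (Local Minimizers and Fixed Points).** *Every local minimizer of $\mathsf{WC}_r$ is $r$-stationary. If $(M,\Pi)$ is a fixed point of the alternating minimization of $A+B^2/(\gamma-1)$ used in [1], and $B>0$, then $M$ is $r$-stationary for $r=B/(\gamma-1)$.* Proof: Appendix B.

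**Theorem III.4 (Margin at Stationary Centers).** *Let $M$ be $r$-stationary with assignment $\Pi$, and let $\sigma>0$ satisfy $\widehat P\|x\|^2\le\sigma^2$. Then $\widehat R(M)\le\sigma^2+2r\sigma$, and*

$$\mathsf{WC}_r(M)-\widehat R(M)\ \ge\ r(r+B)\ \ge\ r\max\{r,\widehat R(M)/\sigma\}.\tag{2}$$

*Moreover, for every map $v:\mathbb R^d\to\mathbb R^d$,*

$$\mathbb E\langle Y-X,v(Y)-v(X)\rangle\le r\|v(Y)\|_{L^2}+B\|v(X)\|_{L^2}.\tag{3}$$

Proof: Appendix C.

The inequality has a mechanical interpretation. A data point lying between two centers pulls them together. These pulls can cancel at interior centers, but not at the outermost ones. At equilibrium, a large distortion therefore forces a large value of $r+B$.

## IV. Certification Guarantees

### A. Bounded Data

The margin (2) contains a term proportional to the risk, so it calls for a relative deviation bound.

**Theorem IV.1 (Relative Deviations).** *Let $P$ be any distribution, let $S\subseteq\mathbb B_1$ be a Borel set, and let $\eta,\delta\in(0,1)$. With probability at least $1-\delta$, every $M$ with at least one center in $\mathbb B_4$ satisfies*

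$$(P-\widehat P)(f_M\mathbf 1_S)\le\eta\,P(f_M\mathbf 1_S)+C\Lambda/\eta .$$

Proof: Appendix D.

**Theorem IV.2 (Certificate).** *Let $P$ be supported on $\mathbb B_1$, and let*

$$r_0=C\min\{\Lambda^{1/3},(\Lambda/D)^{1/2}\}.$$

*With probability at least $1-\delta$, simultaneously for all $r\ge r_0$, every $r$-stationary $M$ is certified at radius $r$.* Proof: Appendix E.

For a fixed population with $D>0$, this recovers the rate $N^{-1/2}$ with no smoothness assumption and no residual term. The cube root is the price of a guarantee that holds for all populations. Because the event is uniform in $r$, one may also tune $\gamma$, run the algorithm of [1] to a fixed point, and check afterwards that $B/(\gamma-1)\ge C\Lambda^{1/3}$.

### B. Heavy-Tailed Data

The radius in [1] is derived under an exponential moment condition. With a suitable nonlinear $v$ in (3), a few moments suffice.

**Theorem IV.3 (Six-Moment Threshold).** *Let $q>2$ with $q\ne6$, and suppose that $P\|x\|^q\le1$. With probability at least $1-\delta$, every $r$-stationary $M$ is certified, simultaneously for all*

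$$r\ge C_{q,\delta}\,(\kappa/N)^{\min\{1/3,\ 1/2-1/q\}}.$$

*For fixed $K\ge2$ and $\delta\le1/4$, the critical radius over this class of distributions is of exact order $N^{-\min\{1/3,\,1/2-1/q\}}$, uniformly in $d$.* Proof: Appendix F.

The moment classes are nested, so the critical radius at $q=6$ is $N^{-1/3+o(1)}$.

## V. Lower Bounds

At radii of cube-root order, the optimal robust value can still be smaller than the population risk of *every* clustering.

**Theorem V.1 (Failure of the Optimal Value).** *Let $K\ge2$, $\delta\le1/4$ and $N\ge CK^{10}\log(1/\delta)$. There are a distribution $P$ on $\mathbb B_1$ and a radius*

$$r\ge c\left(\frac{K^{(1-3/d)_+}+\log(1/\delta)}N\right)^{1/3}$$

*such that $\min_M\mathsf{WC}_r(M)<D$ with probability greater than $\delta$. On this event no global minimizer is certified.* Proof: Appendix G.

For $K=2$, the distribution consists of two heavy atoms and an atom of mass of order $r$ halfway between them.

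The sharp dependence on $K$ requires many light atoms whose pulls cancel, whichever choices the sample favors. We arrange this with a network of links under tension, in the spirit of the equilibrium stresses of rigidity theory [19]. Each cell of the network has two states that exert the same forces on their surroundings.

**Theorem V.2 (Failure of a Local Minimizer).** *Let $d\ge3$, $K\ge C$ and $N\ge CK^{10}$. There are a distribution $P$ on $\mathbb B_1$ and a radius $r\ge c(K^{1-2/d}/N)^{1/3}$ such that, with probability at least $1/2$, some strict local minimizer of $\mathsf{WC}_r$ is not certified.* Proof: Appendix H.

## VI. Conclusion

Robust $K$-means certifies its own output at a radius of order $N^{-1/3}$, and no smaller order works for all bounded populations. For local minimizers, we determined the dependence on $K$ and $\delta$ in every fixed dimension. For global minimizers the dependence on $K$ is sharp when $d\le2$, and sharp up to a factor $\log N$ when $d\ge\log K$. In fixed dimension $d\ge3$, our bounds for global minimizers leave a gap between $K^{1-3/d}$ and $K^{1-2/d}$. We have not optimized the constants or the threshold on $N$.

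## Appendix A. Proof of Lemma III.1

The formula follows from (1), since $\inf_{\gamma>1}\{\gamma r^2+B^2/(\gamma-1)\}=r^2+2rB$.

Take a minimizing sequence for $L_r$ along which $\Pi$ converges and each center converges or tends to infinity. Since $A$ is bounded, an escaping center has $\pi_{kn}\|\mu_k\|^2$ bounded. Hence $\pi_{kn}\to0$ and $\pi_{kn}\mu_k\to0$. Replacing the escaping centers by the origin preserves the limit of $B$ and does not increase that of $A$. The resulting limit is a minimizer. ∎

## Appendix B. Proof of Lemma III.3

The function $L_r$ is convex in each argument separately. Let $M$ be a local minimizer, and let $\Pi$ be optimal for $M$. Then $L_r(\cdot,\Pi)\ge\mathsf{WC}_r$, with equality at $M$. So $M$ is a local, hence global, minimizer of $L_r(\cdot,\Pi)$.

At a point where $B=(\gamma-1)r>0$, the functions $L_r$ and $A+B^2/(\gamma-1)$ have the same gradient. Their blockwise optimality conditions therefore coincide. ∎

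## Appendix C. Proof of Theorem III.4

The comparison $L_r(M,\Pi)\le L_r(0,\Pi)$ gives $\widehat R\le A\le\sigma^2+2r\sigma$.

Move each center to $\mu_k-tv(\mu_k)$, with $t>0$ small. This changes $A$ by $-2t\,\mathbb E\langle Y-X,v(Y)\rangle+O(t^2)$. By Jensen's inequality, it increases $B$ by at most $t\|v(Y)\|_{L^2}$. Stationarity gives

$$\mathbb E\langle Y-X,v(Y)\rangle\le r\|v(Y)\|_{L^2}.\tag{4}$$

We also have

$$\mathbb E\langle X-Y,v(X)\rangle=\mathbb E\langle X-\overline Y,v(X)\rangle\le B\|v(X)\|_{L^2}.\tag{5}$$

Adding these proves (3).

For $v(x)=x$, the new bias is $\|(1-t)(X-\overline Y)+tX\|_{L^2}\le B+t\sigma$. So the right side of (4) may be replaced by $r\sigma$. Adding (5) gives $\widehat R\le A\le\sigma(r+B)$. Finally, $\mathsf{WC}_r-\widehat R\ge r^2+2rB\ge r(r+B)$, which proves (2). ∎

## Appendix D. Proof of Theorem IV.1

Let $\varepsilon_i$ be independent random signs. Besides symmetrization and contraction, we use four standard facts.

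- *Talagrand's inequality* [20]. Let $Z=\sup_g|(P-\widehat P)g|$ over a separable class with $0\le g\le b$ and $Pg\le u$. With probability at least $1-e^{-t}$, we have $Z\le2\mathbb EZ+C\sqrt{but/N}+Cbt/N$.
- *Dudley's bound* [21]. If $\mathcal T\subset\mathbb R^n$ has Euclidean covering numbers $\mathcal N_2(t)$, then for every $\alpha\ge0$,
$$\Big\|\sup_{y\in \mathcal T}\Big|\sum_i\varepsilon_iy_i\Big|\Big\|_{L^4}\le C\Big(\sup_{y\in \mathcal T}\|y\|+\alpha\sqrt n+\int_\alpha^\infty\!\sqrt{\log\mathcal N_2(t)}\,dt\Big).$$
- *Bronshtein's theorem* [22]. The convex functions on $[0,1]^2$ that are bounded by $25$ and $25$-Lipschitz have sup-norm entropy at most $C/t$ at scale $t$.
- *The dual Sudakov inequality* [21]. For unit vectors $v_1,\dots,v_n$, the unit ball is covered by $\exp(Ct^{-2}\log(en))$ sets of diameter at most $t$ in the seminorm $\max_i|\langle\cdot,v_i\rangle|$.

If $M$ has a center in $\mathbb B_4$, then centers outside $\mathbb B_6$ are never nearest to a point of $\mathbb B_1$. We may therefore assume that all centers lie in $\mathbb B_6$, so that $f_M\le49$ on $\mathbb B_1$.

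Fix $n\le N$ points $x_i\in\mathbb B_1$ and $U>0$. Call $M$ *admissible* if $\sum_if_M(x_i)\le U$. Steps 1–4 prove that

$$\mathfrak R:=\mathbb E\sup_{M\text{ admissible}}\Big|\sum_i\varepsilon_if_M(x_i)\Big|\le C\sqrt{\kappa U},\tag{6}$$

where an empty supremum is zero.

*Step 1: The plane.* Let $d=2$, which includes the case $d=1$. For a half-open dyadic subsquare $Q$ of $[-8,8)^2$, let $s_Q$ be its side and $n_Q$ the number of indices with $x_i\in Q$. Let $\mathcal W(M)$ be the family of maximal such squares with $\operatorname{dist}(Q,M)\ge s_Q$. These Whitney squares partition $[-8,8)^2\setminus M$. By maximality, $s_Q^2\le f_M\le25s_Q^2$ on each of them.

Rescale $Q\in\mathcal W(M)$ to the unit square. Then $f_M/s_Q^2$ becomes $\|y\|^2$ minus a convex function of the kind in Bronshtein's theorem. By Dudley's bound, the variable

$$T_Q=\sup_{M:\,Q\in\mathcal W(M)}s_Q^{-2}\Big|\sum_{x_i\in Q}\varepsilon_if_M(x_i)\Big|$$

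satisfies $\|T_Q\|_{L^4}\le C\sqrt{n_Q}$. For admissible $M$ we have $\sum_{Q\in\mathcal W(M)}s_Q^2n_Q\le U$. Use $(T-a)_+\le\min\{T,T^4/a^3\}$. For every $\lambda>0$ this gives

$$\mathfrak R\le\lambda U+\sum_{Q:\,n_Q\ge1}s_Q^2\,\mathbb E(T_Q-\lambda n_Q)_+\le\lambda U+C\sum_{Q:\,n_Q\ge1}s_Q^2\min\Big\{\sqrt{n_Q},\frac1{\lambda^3n_Q}\Big\}.$$

Consider the squares with $2^j\le n_Q<2^{j+1}$. The maximal ones are disjoint. Those inside a given maximal square are nested, since two disjoint ones would contain at least $2^{j+1}$ points. The total area of the family is therefore at most $\frac43\cdot16^2$. Hence

$$\mathfrak R\le\lambda U+C\sum_{j\ge0}\min\{2^{j/2},\lambda^{-3}2^{-j}\}\le\lambda U+C/\lambda .$$

Taking $\lambda=U^{-1/2}$ gives $\mathfrak R\le C\sqrt U$.

*Step 2: The bound $dK^{1-2/d}$.* Let $\mathcal N(t)$ be the $\ell_\infty$ covering number of the vectors $(\sqrt{f_M(x_i)})_i$. For admissible $M$ and $M'$, as vectors indexed by $i$,

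$$\|f_M\|_2\le7\sqrt U,\qquad\|f_M-f_{M'}\|_2\le2\sqrt U\,\big\|\sqrt{f_M}-\sqrt{f_{M'}}\big\|_\infty .$$

Thus, for $0\le\alpha\le1$,

$$\mathfrak R\le C\sqrt U\Big(1+\alpha\sqrt n+\int_\alpha^7\sqrt{\log\mathcal N(t)}\,dt\Big).\tag{7}$$

Put $t_0=19K^{-1/d}$. For $t\le7$, the ball $\mathbb B_6$ has a $t$-net with at most $K(t_0/t)^d$ points. Round the centers to this net and count its subsets of size at most $K$. This gives

$$\log\mathcal N(t)\le\begin{cases}K(t_0/t)^d,&t\ge t_0,\\ K\big(1+d\log(t_0/t)\big),&t<t_0.\end{cases}$$

For $d\ge3$ and $\alpha=0$, the integral in (7) is at most $Ct_0\sqrt{dK}\le C\sqrt{dK^{1-2/d}}$.

*Step 3: The bound $K\log^3(eN)$.* Write a center as $\mu=x_j+\rho u$, where $x_j$ is the data point nearest to it and $\|u\|=1$. Apply the dual Sudakov inequality to the directions of the nonzero vectors $x_i-x_j$. If a unit vector $u'$ lies in the same set as $u$, then $\mu'=x_j+\rho u'$ satisfies

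$$\big|\|x_i-\mu\|^2-\|x_i-\mu'\|^2\big|\le2t\rho\|x_i-x_j\|\le4t\|x_i-\mu\|^2 .$$

Here we used $\rho\le\|x_i-\mu\|$ and $\|x_i-x_j\|\le2\|x_i-\mu\|$. So each distance changes by at most $28t$, and rounding $\rho$ to a multiple of $t$ adds at most $t$. Recording $j$, the rounded $\rho$ and the set for each center gives $\log\mathcal N(t)\le CKt^{-2}\log(en)$. Now apply (7) with $\alpha=n^{-1/2}$.

*Step 4: The bound $K^3$.* Fix one admissible configuration $(a_1,\dots,a_K)$, with nearest-center clusters $I_j$. For $i\in I_j$ write $x_i=a_j+\xi_i$. Put $U_j=\sum_{i\in I_j}\|\xi_i\|^2$, so that $\sum_jU_j\le U$. For any admissible $M$,

$$f_M(x_i)=f_M(a_j)+\|\xi_i\|^2+\min_k\{c_{jk}+\langle\xi_i,w_{jk}\rangle\},$$

where $c_{jk}=\|a_j-\mu_k\|^2-f_M(a_j)\ge0$ and $w_{jk}=2(a_j-\mu_k)\in\mathbb B_{24}$.

We have $\sum_j|I_j|f_M(a_j)\le4U$ and $f_M(a_j)\le144$. By Cauchy–Schwarz, the first term contributes at most $C\sqrt{KU}$ to $\mathfrak R$. The second contributes at most $7\sqrt U$.

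In the third term some $c_{jk}$ is zero. We may therefore replace each $c_{jk}$ by $\min\{c_{jk},48\|\xi_i\|\}$ without changing the minimum. On $I_j$, consider the class

$$\xi\mapsto\min\{t,48\|\xi\|\}+\langle\xi,w\rangle,\qquad t\ge0,\ w\in\mathbb B_{24}.$$

Its Rademacher average is at most $C\sqrt{U_j}$. For the linear part this is Cauchy–Schwarz. For the other part, order the points by $\|\xi_i\|$. The factors $\min\{t/(48\|\xi_i\|),1\}$ are then monotone, so summation by parts and Doob's inequality apply.

By contraction and the identity $\min\{a,b\}=(a+b-|a-b|)/2$, a $K$-fold minimum multiplies this bound by at most $CK$. The third term thus contributes at most $CK\sum_j\sqrt{U_j}\le C\sqrt{K^3U}$. This completes the proof of (6).

*Step 5: Localization.* Let $Z(u)$ be the supremum of $|(P-\widehat P)g|$ over the functions $g=f_M\mathbf 1_S$ with $Pg\le u$. They satisfy $\widehat Pg\le u+Z(u)$. Symmetrize, and apply (6) to the sample points in $S$. By Jensen's inequality,

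$$\mathbb EZ(u)\le C\sqrt{\kappa\,(u+\mathbb EZ(u))/N},$$

so $\mathbb EZ(u)\le C\sqrt{\kappa u/N}+C\kappa/N$.

For $j\ge1$, apply Talagrand's inequality with $u_j=2^j\Lambda/\eta^2$ and $t_j=j+\log(1/\delta)$. With probability at least $1-\delta$, for all $j$,

$$Z(u_j)\le C\sqrt{j2^j}\,\Lambda/\eta\le\eta u_j/2+C\Lambda/\eta .$$

Given $g$, take the least $j\ge1$ with $Pg\le u_j$. Then $u_j/2\le Pg+\Lambda/\eta^2$, and the theorem follows. ∎

## Appendix E. Proof of Theorem IV.2

If $r\ge2$, the Wasserstein ball contains $P$. So assume $r_0\le r<2$. Theorem III.4 with $\sigma=1$ gives $\widehat R\le5$, so $M$ has a center in $\mathbb B_4$.

Apply Theorem IV.1 with $S=\mathbb B_1$ and $\eta=r_0/8$. By the choice of $r_0$, the quantity $r_0^2\max\{r_0,D\}$ exceeds a large multiple of $\Lambda$. Since $R\ge D$, we obtain

$$R-\widehat R\le\tfrac14r_0\max\{r_0,R\}.$$

If $R\le r_0$, the right side is at most $r^2$. Otherwise it is at most $R/2$. Then $R\le2\widehat R$, and the right side is at most $r\widehat R$. In both cases (2) gives $R\le\mathsf{WC}_r$. ∎

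## Appendix F. Proof of Theorem IV.3

In Steps 1–3, constants may depend on $q$ and $\delta$. Put $r_0=(\kappa/N)^{\min\{1/3,\,1/2-1/q\}}$ and $\beta=q/2-1$.

*Step 1: Reductions.* With probability at least $1-\delta/2$, we have $\widehat P\|x\|^q\le2/\delta$. On this event we may take $\sigma=(2/\delta)^{1/q}$. If $r\ge1+\sigma$, the Wasserstein ball contains $P$. We may thus assume that $r_0\le1$ and $r_0\le r\le1+\sigma$. By Theorem III.4,

$$\operatorname{dist}(0,M)\le\sigma+\widehat R^{1/2}\le\rho_0$$

for a constant $\rho_0\ge1$.

*Step 2: A weighted margin.* Define

$$T=r_0^{-1/\beta},\qquad w(x)=1+\min\{\|x\|,T\}^\beta,\qquad v(x)=w(x)x.$$

Then $w\le2/r_0$ and $m:=\|v(X)\|_{L^2}\le C$. The map $v$ is $(q/r_0)$-Lipschitz and is the gradient of a convex function.

Let $V$ be the left side of (3). Cocoercivity of $v$ gives $\|v(Y)-v(X)\|_{L^2}^2\le qV/r_0$. By (3), $V\le m(r+B)+r\sqrt{qV/r_0}$, and hence

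$$V\le2m(r+B)+qr^2/r_0 .$$

On the other hand,

$$\langle y-x,v(y)-v(x)\rangle=\frac{w(x)+w(y)}2\|y-x\|^2+\frac{w(y)-w(x)}2\big(\|y\|^2-\|x\|^2\big).$$

The last term is nonnegative, so $V\ge\frac12\widehat P(wf_M)$. Thus, for a constant $C_1\ge1$,

$$r_0\,\widehat P(wf_M)\le C_1\,r(r+B).\tag{8}$$

*Step 3: Summing over shells.* Let $\rho_j=2^j\rho_0$, and let $J\ge0$ be the first index with $\rho_J\ge T$. Put $S_0=\mathbb B_{\rho_0}$ and $S_j=\mathbb B_{\rho_j}\setminus\mathbb B_{\rho_{j-1}}$. For $j\le J$ we have $w_j:=\inf_{S_j}w\ge c\rho_j^\beta$.

Rescale by $\rho_j$ and apply Theorem IV.1 to $S_j$ with $\eta_j=r_0w_j/(4C_1)\le1/2$. Use the failure probability $\delta_j=2^{-j-2}\delta$ if $q>6$, and $\delta_j=2^{j-J-2}\delta$ if $q<6$. After rearranging, with probability at least $1-\delta/2$ we have, for all $j\le J$,

$$(P-\widehat P)(f_M\mathbf 1_{S_j})\le2\eta_j\widehat P(f_M\mathbf 1_{S_j})+C\rho_j^{2-\beta}\,\frac{\kappa+\log(1/\delta_j)}{r_0N}.$$

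Since $\beta\ne2$, the last terms sum to at most $C\kappa\max\{1,T^{2-\beta}\}/(r_0N)=Cr_0^2$. Outside $\mathbb B_{\rho_J}$ we have $f_M\le4\|x\|^2$, so that region contributes at most $4T^{2-q}=4r_0^2$ to $R$. By (8),

$$R-\widehat R\le\tfrac12r(r+B)+Cr_0^2 .$$

For $r\ge\sqrt{2C}\,r_0$, the certificate follows from (2).

*Step 4: Sharpness.* Since $\kappa\le K^3$, the upper bound is uniform in $d$. For $q>6$, Theorem V.1 gives the matching lower bound. For $q<6$, put mass $p=1/(2N)$ at $p^{-1/q}e_1$ and the rest at the origin. With probability at least $1/2$, every sample is zero. Then $M=0$ is a global minimizer with $\mathsf{WC}_r(M)=r^2$, while $R(M)=p^{1-2/q}$. The certificate fails for every $r<(2N)^{-(1/2-1/q)}$. ∎

## Appendix G. Proof of Theorem V.1

Both lower bounds use the following estimate.

**Lemma G.1 (Gain from Binary Choices).** *Fix $a\ge1$. Let $g_1,g_1',\dots,g_H,g_H'$ take values in $[0,1]$ and have disjoint supports, each of probability at most $ap$. Suppose that $Pg_i=Pg_i'$, $Pg_i^2\ge p/a$ and $Np\ge1$. If $H\ge C_a$, then with probability at least $3/4$,*

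$$Z:=\sum_{i=1}^H\max\{(P-\widehat P)g_i,(P-\widehat P)g_i'\}\ge c_aH\sqrt{p/N}.$$

*Proof.* Let $\zeta_i=\widehat P(g_i-g_i')$. The $i$th term has mean $\frac12\mathbb E|\zeta_i|$. We have $\mathbb E\zeta_i^2\ge p/(aN)$ and $\mathbb E\zeta_i^4\le C_ap^2/N^2$. Hölder's inequality gives $\mathbb EZ\ge c_aH\sqrt{p/N}$.

Resampling one observation changes $Z$ by at most $2/N$, and only if the old or new observation lies in one of the supports. By the Efron–Stein inequality, $\operatorname{Var}Z\le C_aHp/N$. Chebyshev's inequality finishes the proof. ∎

*Step 1: The distribution.* Let $G\ge1$ satisfy $2G+\lfloor G/2\rfloor\le K$, and suppose that $r<1/(1024K^3)$. Set

$$h=\tfrac18G^{-1/d},\qquad p=\frac r{Gh}.$$

By a volume argument, there are $z_1,\dots,z_G\in\mathbb B_{1/2}$ at mutual distance at least $4h$. Call the points $z_i\pm he_1$ *anchors*. Add equally spaced anchors on $[\frac78,1)e_1$ until there are $K-\lfloor G/2\rfloor$ in total. Any two anchors are at least $1/(8K)$ apart.

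Give each $z_i$ mass $p$ and each $z_i\pm he_1$ mass $1/(4G)$. Divide the remaining mass equally among all anchors. Each anchor then has mass at least $1/(4K)$.

*Step 2: The population optimum.* We claim that

$$D\ge\lceil G/2\rceil ph^2-4r^2.\tag{9}$$

It suffices to consider $M$ with $R(M)\le Gph^2\le r$. Each anchor then has its nearest center at distance less than $1/(16K)\le h/2$, and these centers are distinct. Each of the other $\lfloor G/2\rfloor$ centers is within distance $h$ of at most one $z_i$. Choose $\lceil G/2\rceil$ points $z_i$ that none of them reaches.

For such an $i$, let $u$ be the larger of the distances from $z_i\pm he_1$ to $M$. All other anchors are at least $3h$ from $z_i$, so $\operatorname{dist}(z_i,M)\ge h-u$. The point $z_i$ and its two anchors contribute at least

$$p(h^2-2hu)+\frac{u^2}{4G}\ge ph^2-4Gp^2h^2$$

to $R(M)$. Summing proves (9).

*Step 3: The robust value.* Put centers on all anchors and on $\lfloor G/2\rfloor$ of the $z_i$. Let $I$ index the remaining $z_i$, and split each of these equally between its two anchors. This assignment has $B=0$. By Lemma III.1 and (9),

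$$D-\min_M\mathsf{WC}_r(M)\ge h^2\sum_{i\in I}\big(p-\widehat P(z_i)\big)-5r^2.\tag{10}$$

*Step 4: Choice of parameters.* First take $G=1$ and $r=c_1(\log(1/\delta)/N)^{1/3}$. For $p\le1/2$, $\delta\le1/4$ and $Np\ge C\log(1/\delta)$, the binomial distribution satisfies

$$\Pr\Big\{p-\widehat P(z_1)\ge c\sqrt{p\log(1/\delta)/N}\Big\}>\delta .$$

This is the reverse Chernoff bound [23] for small $\delta$, and it follows from the Berry–Esseen theorem otherwise. On this event, (10) is positive if $c_1$ is a small enough absolute constant.

Next, for $d\ge3$ and large $K$, take $G=2\lfloor K/5\rfloor$ and $r=c_1(Gh^3/N)^{1/3}$. Pair the $z_i$, and let $I$ contain the less frequent point of each pair. By Lemma G.1, with probability at least $3/4$ the right side of (10) is at least

$$c\sqrt{Gh^3r/N}-5r^2.$$

This is positive for small $c_1$, and $Gh^3\asymp K^{1-3/d}$.

Once $c_1$ is fixed, the assumption on $N$ ensures that $r<1/(1024K^3)$ and that $Np$ is as large as required in both cases. The larger available radius proves the theorem. ∎

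## Appendix H. Proof of Theorem V.2

We begin with a criterion for local minimality.

**Lemma H.1 (Balanced Configurations).** *Let $\mu_1,\dots,\mu_K$ be distinct atoms of $\widehat P$, with masses $m_k$. Suppose that every other atom $x$ has exactly two nearest centers and is their midpoint. Let*

$$F_k=\tfrac12\sum_x\widehat P(x)(x-\mu_k),$$

*where the sum is over those $x$ for which $\mu_k$ is one of the two. Suppose that $\sum_k\|F_k\|^2/m_k<r^2$, and that $\mu_k$ is the unique center nearest to $\mu_k-F_k/m_k$ for each $k$. Then $\mathsf{WC}_r(M)=\widehat R(M)+r^2$, and $M$ is a strict local minimizer of $\mathsf{WC}_r$.*

*Proof.* Splitting each midpoint equally gives $A=\widehat R$ and $B=0$, which proves the formula.

For any centers $M'$, any assignment, and any map $z$ with $\widehat P\|z\|^2\le r^2$, we have $rB\ge\mathbb E\langle z(X),X-Y\rangle$. Hence

$$\mathsf{WC}_r(M')\ge r^2+\widehat P\big[f_{M'}(x+z(x))-\|z(x)\|^2\big].\tag{11}$$

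Let $\mu_k'=\mu_k+u_k$ and $|u|^2=\sum_km_k\|u_k\|^2>0$. Set $z(\mu_k)=-F_k/m_k-\theta u_k/|u|$. At the midpoint of $\mu_k$ and $\mu_l$, set $z=(u_k+u_l)/2$. For a small fixed $\theta>0$ and all small $|u|$, we have $\widehat P\|z\|^2\le r^2$, and the nearest centers keep their indices.

In (11), the atoms $\mu_k$ contribute at least $2\sum_k\langle F_k,u_k\rangle+2\theta|u|$. At a midpoint $x$, the integrand is

$$f_M(x)-\langle x-\mu_k,u_k\rangle-\langle x-\mu_l,u_l\rangle+O(|u|^2).$$

So the midpoints contribute $\widehat R(M)-2\sum_k\langle F_k,u_k\rangle+O(|u|^2)$. Therefore $\mathsf{WC}_r(M')\ge\mathsf{WC}_r(M)+2\theta|u|-O(|u|^2)$. ∎

*Step 1: A tile with two states.* In the square $[-2,2]^2$, let $\omega_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$ for $j\in\mathbb Z_8$. Let $b_j$ be the point where the ray through $\omega_j$ leaves the square. The *nodes* are $0$, $\omega_j/4$, $\omega_j$ and $b_j$. They are joined by the following *links*.

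| Type | Segments | Tension $\tau$ | Active in |
|---|---|---|---|
| Spoke | $[0,\omega_j/4]$ and $[\omega_j/4,\omega_j]$ | $1$ | the spoke state |
| Rim | $[\omega_j,\omega_{j+1}]$ | $1/(2\sin\frac\pi8)$ | the rim state |
| Outer | $[\omega_j,b_j]$ | $1$ | both states |

Place a center on every node and at the midpoint of every inactive link. Lay tiles edge to edge in a square patch, with arbitrary states. Two properties hold.

(i) *Balance.* Let each active link pull its endpoints together with its tension. The net pull vanishes at every node off the boundary of the patch. At $\omega_j$ in the rim state, the two rim links have resultant $-\omega_j$, which cancels the outer link. In all other cases the active links occur in opposite pairs. A boundary node meets at most two links.

(ii) *Nearest centers.* The closed disc whose diameter is an active link contains no center except the two endpoints. To see this, note first that the disc lies in $(-3,3)^2$, so only centers of the same tile matter.

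For a radial link, the disc lies between the two circles about $0$ through its endpoints and touches them only at those endpoints. This settles $[0,\omega_j/4]$. For $[\omega_j/4,\omega_j]$, it leaves the rim midpoints $y$. These are outside the disc because

$$\langle y-\omega_j/4,\ y-\omega_j\rangle\ge\tfrac14\sin^2\tfrac\pi8>0 .$$

For an outer link, it leaves the other $b_i$. Their distance from $b_j$ is at least $2$, which exceeds the length of the link.

The disc of a rim link meets only the two rays through its endpoints, at radii in $[1/\sqrt2,1]$. In the rim state, all centers lie on the eight rays, at radii at most $5/8$, equal to $1$, or at least $2$. This proves (ii).

*Step 2: The distribution.* Let $L$ be the least even integer with $L^d\ge K/40$, and put

$$\ell=\Big\lfloor\frac K{40L^2}\Big\rfloor,\qquad G=L^2\ell,\qquad s=\frac1{8L}.$$

For large $K$ and $d\ge3$, we have $K/80\le G\le K/40$ and $cK^{1-2/d}\le\ell\le L^{d-2}$.

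Scale a centered $L\times L$ patch by $s$. Place $\ell$ parallel copies over points at mutual distance at least $4s$ in the ball of radius $1/2$ in $\mathbb R^{d-2}$. A volume argument provides such points. The construction lies in $\mathbb B_{5/8}$ and has $G$ tiles and $n_\partial=8L\ell$ boundary nodes. Note that $n_\partial s=\ell$ and $Gs^2=\ell/64$.

Pair the tiles. In each pair, one tile will be in the spoke state and the other in the rim state. This uses a fixed number of centers, at most $37G$. Add isolated nodes on $[\frac78,1)e_1$, each carrying a center, until there are exactly $K$ centers. Property (ii) remains true in $\mathbb R^d$.

Set $r=c_1(\ell/N)^{1/3}$ and $p=r/(8\ell)$. Define $P$ as follows.

- The midpoint $x$ of a link with tension $\tau$ and half-length $sh_x$ has mass $p\tau/h_x$, which lies in $[p,8p]$.
- Each boundary node receives mass $1/(2n_\partial)$.
- The remaining mass is divided equally among all nodes.

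The assumption on $N$ makes $Kp$ as small as we wish. In particular, every node has mass at least $1/(4K)\ge p$.

*Step 3: Every choice of states is a local minimizer.* There are at most $2K$ atoms. By Chebyshev's inequality, all of them satisfy

$$|\widehat P(x)/P(x)-1|\le\frac1{8K},$$

except with probability at most $128K^3/(Np)\le1/8$. Work on this event.

Under $P$, an active link contributes to $F_k$ a vector of length $ps\tau/2\le ps$ along the link. Each node meets at most eight active links. By (i), $\|F_k\|\le ps/K$ at interior nodes and $\|F_k\|\le2ps$ at boundary nodes. At all other centers, $F_k=0$. Nodes have $m_k\ge1/(8K)$, and boundary nodes have $m_k\ge1/(4n_\partial)$. Consequently,

$$\sum_k\frac{\|F_k\|^2}{m_k}\le16n_\partial^2p^2s^2+8p^2s^2\le24p^2\ell^2<r^2 .$$

Also $\|F_k\|/m_k\le16Kps<s/16$, while each node of a tile is at least $s/8$ from every other center. By (ii) and Lemma H.1, every choice of states gives a strict local minimizer with $\mathsf{WC}_r=\widehat R+r^2$.

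*Step 4: Choosing the states.* By (ii),

$$R(M)-\widehat R(M)=s^2\sum_{x}h_x^2\,\big(P(x)-\widehat P(x)\big),$$

where $x$ ranges over the midpoints of active links. In each pair of tiles, choose the order of the two states that makes this sum larger.

Let $g_i$ and $g_i'$ equal $h_x^2$ on the active spoke and rim midpoints of the $i$th pair in its two possible orders, and zero elsewhere. They satisfy the hypotheses of Lemma G.1 with an absolute constant $a$. So with probability at least $3/4$, the spokes and rims contribute at least $cs^2G\sqrt{p/N}$.

The contribution of the outer links has mean zero and variance at most $Cs^4Gp/N$. It is at least $-Cs^2\sqrt{Gp/N}$ with probability at least $7/8$. For large $K$, with probability at least $1/2$ these events and that of Step 3 all hold, and

$$R(M)-\mathsf{WC}_r(M)\ge c\sqrt{\ell r/N}-r^2 .$$

The right side is positive when $c_1$ is a small enough absolute constant. Since $\ell\ge cK^{1-2/d}$, the theorem follows. ∎
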